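\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{titlesec}
\usepackage{hyperref}

\SetKwBlock{init}{Initialization:}{}
\SetKwBlock{iter}{Iteration:}{}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{One comparison suffices:\\ A short convergence proof for simultaneous
confidence bounds from monotone weighted Bonferroni tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Brannath and Kluge (2026) that their
iterative lower and upper approximations converge monotonically to the
simultaneous confidence bounds of a monotone weighted Bonferroni test, and that
these bounds are the only solution of a system of equations. The setting is
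theirs. The p-values are continuous and strictly increasing, with suitable
limits. The weights are positive, continuous and sum to one, and each is
non-increasing in its own parameter and non-decreasing in the others. Admissible
starting vectors are given. The proof rests on one comparison, of a kind known
for M-functions: a point at which all weighted p-values are at most $\alpha$ lies
below every point at which they are all at least $\alpha$. This takes a few lines
to verify and replaces both the consonance argument and the uniqueness argument
of the original proof. We also obtain their criterion for the continuously
weighted Holm procedure from a single term-by-term inequality.
\end{abstract}

\section{Introduction}

Closed testing \citep{marcus1976} and partitioning
(\citealp{stefansson1988}; \citealp{finner2002}) both obtain statements on single
parameters from a large family of local tests. For closed weighted Bonferroni
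tests with monotone weights, \citet{hommel2007} showed that few of these tests
have to be carried out. Simultaneous confidence intervals (SCI) pose a harder
problem, since there is a local test for every point of $\mathbb{R}^m$. For the
informative SCI of graphical tests, \citet{bks2024} compute the confidence bounds
by an iteration from below, and \citet{kb2026} add an iteration from above.
\citet{bk2026} treat general positive, continuous and monotone weights that sum to
one. Their main result (Theorem~2 of that paper) states that both iterations
converge monotonically to the confidence bounds, and that these bounds are the
unique solution of $m$ equations.

In this paper we prove all parts of that theorem by a shorter argument, under the
same assumptions. The original proof, which is the only one we know in this
generality, uses a consonance property to show that the lower approximations are
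conservative. It obtains uniqueness by running the algorithm a second time from an
auxiliary point. We read off both facts from one elementary comparison of two
parameter points, which does not involve the algorithm. Comparisons of this type
are classical in numerical analysis \citep{rheinboldt1970} and familiar in
economics (\citealp{berry2013}; \citealp{galichon2022}). Our contribution is the
observation that the confidence bound problem reduces to one. No result from the
literature is used in the proofs.

Section~\ref{sec:setting} fixes the assumptions and recalls the algorithm.
Section~\ref{sec:comparison} explains the comparison, its relation to earlier work
and two consequences. In Section~\ref{sec:holm} we turn to the other theorem of
\citet{bk2026}, on continuously weighted Holm tests, and Section~\ref{sec:summary}
contains a summary and discussion. The formal statements and complete proofs are in
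Appendix~\ref{app:main} (main theorem) and Appendix~\ref{app:holm} (Holm tests).

\section{Monotone weighted Bonferroni tests and their confidence bounds}
\label{sec:setting}

Let $\alpha\in(0,1)$ and $I=\{1,\ldots,m\}$. Inequalities between vectors are meant
component-wise. The data are held fixed throughout. For each $i\in I$ we are given
marginal p-values $p_i:\mathbb{R}\to(0,1)$ and weights
$w_i:\mathbb{R}^m\to(0,1]$ with the following properties:
\begin{itemize}
\item[(P)] $p_i$ is continuous and strictly increasing, with
$\lim_{t\to-\infty}p_i(t)=0$ and $\lim_{t\to\infty}p_i(t)>\alpha$.
\item[(W)] $w_i(\theta)$ is continuous, non-increasing in $\theta_i$ and
non-decreasing in $\theta_j$ for $j\neq i$, and $\sum_{i\in I}w_i(\theta)=1$ for
all $\theta$.
\end{itemize}
These are the assumptions of \citet[Section~6]{bk2026}. The normalization of the
weights is stated in their Section~4.2, and both it and the strictness in (P) are
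used in their proof of uniqueness.

We work with the weighted p-values
\[
r_i(\theta):=p_i(\theta_i)/w_i(\theta),\qquad i\in I .
\]
By (P) and (W), $r_i$ is continuous, strictly increasing in $\theta_i$ and
non-increasing in all other components. The weighted Bonferroni test rejects
$\theta$ if $p(\theta):=\min_{i\in I}r_i(\theta)\le\alpha$. The confidence set and
the lower bounds of the smallest one-sided SCI containing it are therefore
\[
C=\{\theta\in\mathbb{R}^m: r_i(\theta)>\alpha\text{ for all }i\in I\}
\qquad\text{and}\qquad
L_i=\inf_{\theta\in C}\theta_i,\quad i\in I .
\]

\subsection{Algorithm for the confidence bounds}

The following is Algorithm~3 of \citet{bk2026}, with their $\delta_0$ written as
$\delta$.

\medskip
\begin{algorithm}[H]
\caption{Lower and upper approximation of $L=(L_1,\ldots,L_m)$}\label{alg}
\init{
Take $\delta\in(0,1)$ and $\lambda^{(0)},\nu^{(0)}\in\mathbb{R}^m$ such that
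\begin{equation}\label{eq:start}
r_j(\lambda^{(0)})\le\alpha\quad\text{and}\quad
r_j(\nu^{(0)})\ge\alpha+\delta\qquad\text{for all }j\in I .
\end{equation}
}
\iter{
\For{$k=1,2,\ldots$}{
Let $i\in I$ satisfy $i\equiv k \pmod m$. Obtain $\lambda^{(k)}$ and $\nu^{(k)}$
from $\lambda^{(k-1)}$ and $\nu^{(k-1)}$ by changing only the $i$-th components,
so that
\begin{equation}\label{eq:step}
r_i(\lambda^{(k)})=\alpha\quad\text{and}\quad r_i(\nu^{(k)})=\alpha+\delta^k .
\end{equation}
}
}
\end{algorithm}
\medskip

In practice one stops after a full cycle through $I$ once
$\max_i|\nu^{(k)}_i-\lambda^{(k)}_i|<\varepsilon$. We study the infinite sequences.
Theorem~\ref{th:main} in Appendix~\ref{app:main} states that $\lambda^{(k)}$
increases to $L$, that $\nu^{(k)}$ decreases to $L$ within $C$, and that $L$ is the
only $\vartheta\in\mathbb{R}^m$ with
\begin{equation}\label{eq:fix}
p_i(\vartheta_i)=\alpha\,w_i(\vartheta)\qquad\text{for all }i\in I .
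\end{equation}
In particular, the stopping rule is met for every $\varepsilon>0$.

\section{Comparison property and its relation to earlier work}
\label{sec:comparison}

The proof rests on the implication
\begin{equation}\label{eq:comp}
r_i(x)\le\alpha\le r_i(y)\ \text{ for all }i\in I
\qquad\Longrightarrow\qquad x\le y ,
\end{equation}
which is Lemma~\ref{lem:comp} in Appendix~\ref{app:main}. If $x$ is a lower
approximation and $y$ ranges over $C$, it gives $x\le L$. If $x$ and $y$ both solve
\eqref{eq:fix}, it gives $x=y$.

Without \eqref{eq:comp}, these two conclusions need separate arguments.
\citet{bk2026} prove the first by an induction that covers, in each step, a
half-space with previously rejected regions and a new region supplied by weak
uniform-consonance. For the second, they note that the lower iteration converges
also when it is not known to start below $L$. They restart it at the component-wise
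maximum of two solutions and derive a contradiction from the sum of the p-values at
its limit. We take the component-wise maximum and the summation over from their
proof, but apply them directly to the two points in \eqref{eq:comp}. The covering
argument, the second convergence statement and the restart then disappear. What
remains is the routine monotonicity of the iterates and a passage to the limit,
which we treat essentially as they do.

The implication \eqref{eq:comp} is a special case of a known principle. The map
with components
\begin{equation}\label{eq:F}
F_i(\theta):=p_i(\theta_i)-\alpha\,w_i(\theta)
\end{equation}
is an M-function in the sense of \citet{rheinboldt1970} and \citet{more1973}, and
the lower iteration is the nonlinear Gauss--Seidel method for $F=0$, whose monotone
convergence is studied in the first of these papers. \citet{berry2013} obtain
comparisons of this kind for demand systems. The lattice argument in our proof of
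Lemma~\ref{lem:comp} is the one of \citet[Theorems~1 and~2]{galichon2022},
specialized to \eqref{eq:F}.

\subsection{Two consequences}

\citet{bk2026} require the starting vectors to satisfy
$\lambda^{(0)}\le L\le\nu^{(0)}\in C$ in addition to \eqref{eq:start}. Our proof
does not use this requirement and shows that it follows from \eqref{eq:start}. A
starting vector can thus be validated by $m$ inequalities at that one point.

Moreover, summing \eqref{eq:fix} at $\vartheta=L$ gives
$\sum_{j\in I}p_j(L_j)=\alpha$. Since $\lambda^{(k)}$ increases to $L$, the number
$\alpha-\sum_{j\neq i}p_j(\lambda_j^{(k)})$ decreases to $p_i(L_i)$. It is at most
$\alpha$, and so lies in the range of $p_i$. Hence
\[
\lambda^{(k)}_i\ \le\ L_i\ \le\
p_i^{-1}\Big(\alpha-\sum_{j\neq i}p_j(\lambda^{(k)}_j)\Big),
\]
and both bounds converge to $L_i$. The precision of the lower approximations can
therefore be assessed without computing $\nu^{(k)}$.

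\section{Continuously weighted Holm procedure}\label{sec:holm}

Consider now the weights $w_i(\theta)=a_i(\theta_i)/\sum_{j\in I}a_j(\theta_j)$ with
non-increasing functions $a_j:\mathbb{R}\to(0,\infty)$; see also the penalized SCI
of \citet{bs2014}. The grid and bisection algorithm of \citet{bk2026} has to decide
whether the local tests are weakly uniform-consonant at a point $\theta$ in
direction $i$. This means that $p(x)\le\alpha$ for all $x$ in
\[
D^{(i)}_\theta:=\{x\in\mathbb{R}^m: x_i\le\theta_i\text{ and }
x_j\ge\theta_j\text{ for all }j\neq i\}.
\]
Their Theorem~1 reduces this to a test at a single point $\tilde\theta$, which is
defined by one-dimensional equations that are taken to be solvable. It is proved
there with two lemmas, by ordering the components and modifying $x$ in several
stages. In Appendix~\ref{app:holm} we instead write $p(x)$ and $p(\tilde\theta)$ as
sums of $m$ terms and compare them term by term.

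\section{Summary and discussion}\label{sec:summary}

Under (P), (W) and \eqref{eq:start}, the conservativeness of the lower
approximations and the uniqueness of the solution of \eqref{eq:fix} are two
instances of the comparison \eqref{eq:comp}. Together with the convergence of
bounded monotone sequences, this yields the whole convergence theorem of
\citet{bk2026}.

The normalization in (W) cannot be relaxed to $\sum_i w_i\le1$. For an example, let
$m=2$, let $p_1=p_2=\Phi$ be the standard normal distribution function, and put
$w_1(\theta)=f(\theta_2)$ and $w_2(\theta)=f(\theta_1)$ with
$f(t)=\min\{1/2,\max\{1/4,\Phi(t)/\alpha\}\}$. Then every point $(t,t)$ with
$\alpha/4\le\Phi(t)\le\alpha/2$ solves \eqref{eq:fix}.

Like the original theorem, ours concerns positive weights and continuous
parameters. It does not cover the gatekeeping procedures of \citet{bks2024} and
\citet{kb2026}, where weights can vanish and bounds can equal $-\infty$. The proof
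of Lemma~\ref{lem:comp} does not use continuity, so it may also be of use for the
mixtures of discrete and continuous parameters left open by \citet{bk2026}.

\appendix
\titleformat{\section}{\normalfont\large\bfseries}{Appendix \thesection:}{0.5em}{}

\section{Mathematical results for Algorithm~\ref{alg}}\label{app:main}

\begin{theorem}[{\citealp[Theorem~2]{bk2026}}]\label{th:main}
Assume (P) and (W). For any starting vectors satisfying \eqref{eq:start}, all steps
of Algorithm~\ref{alg} are uniquely defined and the following holds.
\begin{itemize}
\item[(a)] The sequence $\lambda^{(k)}$ is non-decreasing, the sequence $\nu^{(k)}$
is non-increasing, and $\lambda^{(k)}\le L\le\nu^{(k)}\in C$ for all $k\ge0$.
\item[(b)] The sequences have limits $\lambda^{(\infty)}$ and $\nu^{(\infty)}$ in
$\mathbb{R}^m$, and both limits solve \eqref{eq:fix}.
\item[(c)] The system \eqref{eq:fix} has at most one solution in $\mathbb{R}^m$.
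(This part needs no starting vectors.)
\item[(d)] $\lambda^{(\infty)}=\nu^{(\infty)}=L$, whatever the starting vectors.
\end{itemize}
\end{theorem}

The proof uses one lemma.

\begin{lemma}\label{lem:comp}
Assume (P) and (W). If $x,y\in\mathbb{R}^m$ satisfy $r_i(x)\le\alpha\le r_i(y)$ for
all $i\in I$, then $x\le y$.
\end{lemma}

\begin{proof}
The function $F_i(\theta)=p_i(\theta_i)-\alpha w_i(\theta)$ is non-increasing in
$\theta_j$ for $j\neq i$, and $F_i(x)\le0\le F_i(y)$. Let $z$ be the component-wise
maximum of $x$ and $y$. Since $z\ge x$, $z\ge y$ and $z_i\in\{x_i,y_i\}$, we have
\[
F_i(z)\le\max\{F_i(x),F_i(y)\}=F_i(y)\qquad\text{for all }i\in I.
\]
The weights sum to one, so adding these inequalities gives
$\sum_i p_i(z_i)\le\sum_i p_i(y_i)$. As $z\ge y$ and every $p_i$ is strictly
increasing, this forces $z=y$, that is, $x\le y$.
\end{proof}

\subsection*{Proof of (a) in Theorem~\ref{th:main}}

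We show by induction that
\begin{equation}\label{eq:inv}
r_j(\lambda^{(k)})\le\alpha\quad\text{and}\quad
r_j(\nu^{(k)})\ge\alpha+\delta^{k+1}\qquad\text{for all }j\in I .
\end{equation}
For $k=0$ this is \eqref{eq:start}. Assume it for $k-1$, and let $i$ be the component
updated in step $k$. As a function of $\theta_i$ alone, $r_i$ is continuous and
strictly increasing. It exceeds $\alpha$ for large $\theta_i$, because
$r_i\ge p_i$. It tends to $0$ as $\theta_i\to-\infty$, because $p_i$ does and $w_i$
is positive and non-increasing in $\theta_i$. So each equation in \eqref{eq:step}
has exactly one solution, and $\lambda^{(k)}_i\ge\lambda^{(k-1)}_i$ and
$\nu^{(k)}_i\le\nu^{(k-1)}_i$. For $j\neq i$, these moves cannot increase
$r_j(\lambda)$ or decrease $r_j(\nu)$. Since $\delta^{k+1}<\delta^k$, we obtain
\eqref{eq:inv} for $k$.

By \eqref{eq:inv} we have $\nu^{(k)}\in C$, and hence $L\le\nu^{(k)}$. By
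\eqref{eq:inv} and Lemma~\ref{lem:comp} we have $\lambda^{(k)}\le y$ for every
$y\in C$, and hence $\lambda^{(k)}\le L$. \qed

\subsection*{Proof of (b) to (d) in Theorem~\ref{th:main}}

(b) By (a), both sequences are monotone and lie between $\lambda^{(0)}$ and
$\nu^{(0)}$, so they converge. Letting $k\to\infty$ in \eqref{eq:step} along
$k\equiv i\pmod m$ gives $r_i(\lambda^{(\infty)})=r_i(\nu^{(\infty)})=\alpha$ for
each $i\in I$, which is \eqref{eq:fix}.

\smallskip\noindent
(c) If $x$ and $y$ solve \eqref{eq:fix}, Lemma~\ref{lem:comp} gives $x\le y$ and
$y\le x$.

\smallskip\noindent
(d) We have $\lambda^{(\infty)}\le L\le\nu^{(\infty)}$ by (a), and
$\lambda^{(\infty)}=\nu^{(\infty)}$ by (b) and (c). \qed

\section{Mathematical results for the continuously weighted Holm procedure}
\label{app:holm}

Let each $p_j$ be positive and strictly increasing, and let the weights be those of
Section~\ref{sec:holm}. Then $q_j:=p_j/a_j$ is strictly increasing and
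\begin{equation}\label{eq:holm}
p(x)=\Big(\min_{l\in I}q_l(x_l)\Big)\sum_{j\in I}a_j(x_j).
\end{equation}
Fix $\theta\in\mathbb{R}^m$ and $i\in I$, and put $c:=q_i(\theta_i)$. Define
$\tilde\theta_j:=\theta_j$ if $q_j(\theta_j)>c$, and otherwise let $\tilde\theta_j$
be the solution of $q_j(\tilde\theta_j)=c$. As in the original statement, these
solutions are presupposed to exist. They do, for instance, if all $p_j$ and $a_j$
are continuous and $a_j(t)\to0$ as $t\to\infty$.

\begin{theorem}[{\citealp[Theorem~1]{bk2026}}]\label{th:holm}
Under these assumptions, $p$ attains its maximum over $D^{(i)}_\theta$ at
$\tilde\theta$. Hence weak uniform-consonance at $\theta$ in direction $i$ is
equivalent to $p(\tilde\theta)\le\alpha$.
\end{theorem}

\begin{proof}
We have $\tilde\theta\ge\theta$ and $\tilde\theta_i=\theta_i$, so
$\tilde\theta\in D^{(i)}_\theta$, and $\min_l q_l(\tilde\theta_l)=c$. Let
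$x\in D^{(i)}_\theta$ and $s:=\min_l q_l(x_l)$, so that $s\le q_i(x_i)\le c$. By
\eqref{eq:holm} it suffices to show that
\[
s\,a_j(x_j)\le c\,a_j(\tilde\theta_j)\qquad\text{for all }j\in I.
\]
If $x_j\ge\tilde\theta_j$, this holds because $s\le c$ and $a_j$ is non-increasing.
If $x_j<\tilde\theta_j$, then $j=i$ or $\tilde\theta_j>\theta_j$. In both cases
$q_j(\tilde\theta_j)=c$, and so
$s\,a_j(x_j)\le p_j(x_j)\le p_j(\tilde\theta_j)=c\,a_j(\tilde\theta_j)$.
\end{proof}

\end{document}
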